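# Sharp limits on inertia and vanishing stepsizes in two extragradient methods for strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong and Hieu proved that two inertial extragradient methods solve strongly pseudomonotone Lipschitz variational inequalities when the inertia is small and non-decreasing and the stepsizes are vanishing and non-summable. We study both methods for arbitrary vanishing stepsizes $\tau_n>0$ and arbitrary inertial parameters $\alpha_n\in[0,1]$ with positive lower limit. A lower bound on planar linear problems and a companion upper bound give necessary and sufficient conditions for two properties: subsequential convergence on all problems, and convergence on all problems whose operator vanishes at the solution. For convergence on all problems we obtain two exact thresholds. A non-decreasing inertia can be used with some non-increasing, non-summable stepsizes if and only if $\sum t_n^{-2}=\infty$, where $t_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots$. Given stepsizes can be used with some non-decreasing inertia if and only if $\limsup\tau_n^{1/n}=1$.

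**MSC:** 65K15, 47H05, 47J20.

**Keywords:** variational inequality; strong pseudomonotonicity; inertial method; extragradient method; lower bound.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$. We are concerned with the variational inequality

$$\text{find } p\in C \text{ with } \langle Ap,x-p\rangle\ge0\quad\forall x\in C. \tag{VIP}$$

When $A$ is strongly pseudomonotone and Lipschitz continuous, projection methods with vanishing stepsizes solve (VIP) without knowledge of either constant [1]. Thong and Hieu [2] added inertia to this approach. From $x_0,x_1\in H$ they compute, for $n\ge1$,

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),$$

followed by either a subgradient extragradient step [3] or Tseng's step [4]:

$$x_{n+1}=P_{T_n}(w_n-\tau_nAy_n),\quad T_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\},\tag{ISEGM}$$

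$$x_{n+1}=y_n-\tau_n(Ay_n-Aw_n).\tag{ITEGM}$$

Their convergence theorems assume

$$\tau_n\to0,\qquad\sum\tau_n=\infty,\tag{1}$$

and that $\{\alpha_n\}$ is non-decreasing and bounded by $1/10$ for ISEGM, or by $\sqrt5-2$ for ITEGM. These bounds come from the energy argument of Alvarez and Attouch [5]. Two of the stepsize sequences in their experiments are summable, so they violate (1). This raises two questions: how large may the inertia be, and how small may the stepsizes be?

Large inertia has been studied in related settings. Attouch and Cabot [6,7] gave sufficient conditions on general inertial parameters for forward–backward minimization and for relaxed proximal methods. We borrow from them the sequence

$$t_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots\in[1,\infty].\tag{2}$$

Sufficient conditions with momentum tending to one and vanishing steps are known in stochastic minimization [8,9]. For constant parameters and no constraints, Wu [10] proved that Nesterov's iteration contracts for strongly monotone operators when $\tau$ is below a multiple of $(1-\alpha)^2$. On the negative side, rotations and other non-potential fields destabilize dynamics with Nesterov's damping [11,12], and our test problems come from this observation. We know of no earlier necessary and sufficient condition that treats general sequences $\{\alpha_n\}$ and $\{\tau_n\}$ jointly for (VIP).

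We obtain such conditions from two scalar recursions. Put $e_0=u_0=0$ and

$$e_n=\tau_n+\frac{\alpha_ne_{n-1}}{1+e_{n-1}},\qquad u_n=\frac{\alpha_n(u_{n-1}+e_{n-1}^2)}{(1+e_{n-1})^2},\qquad S_n=\sum_{k=1}^ne_k,\qquad U_n=\sum_{k=1}^nu_k.\tag{3}$$

Here $S_n$ measures progress towards the solution, and $U_n$ measures the instability caused by inertia. Suppose that $\tau_n\to0$, $\alpha_n\in[0,1]$ and $\liminf\alpha_n>0$. We prove that either method converges on every problem with $Ap=0$ exactly when $S_n\to\infty$ and $U_n=o(S_n)$. If the last condition is strengthened to $u_n=o(e_n)$, it converges on every problem. An example shows that some strengthening is necessary. The two thresholds in the abstract follow from these results and carry no restriction on $Ap$.

Section 2 fixes the setting. Section 3 contains the bounds, the criteria and the thresholds. Section 4 gives examples.

## 2. Preliminaries

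By a *problem* we mean an instance of (VIP) that has a solution $p$, where $A$ is $L$-Lipschitz on $H$ and, for some $\gamma>0$,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2\qquad\forall x,y\in C.$$

In particular,

$$\langle Ay,y-p\rangle\ge\gamma\|y-p\|^2\qquad\forall y\in C.\tag{4}$$

Throughout, we fix one of the two methods. Every statement holds for either choice.

**Definition 2.1.** A *schedule* is a pair of sequences $\alpha_n\in[0,1]$ and $\tau_n>0$ with $\liminf\alpha_n>0$ and $\tau_n\to0$. It is *universal* if $\|x_n-p\|\to0$ for every problem and all $x_0,x_1$.

**Lemma 2.1** ([13])**.** *The projection $P_C$ is nonexpansive. A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$.*

**Lemma 2.2.** *Both methods satisfy $\|x_{n+1}-y_n\|\le L\tau_n\|w_n-y_n\|$.*

**Proof.** This is immediate for ITEGM. For ISEGM, Lemma 2.1 gives $y_n=P_{T_n}(w_n-\tau_nAw_n)$, and $P_{T_n}$ is nonexpansive. ∎

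Put $\theta_n=\tau_n/e_n\in(0,1]$, $\psi_n=u_n/e_n$ and $\psi_0=0$. Then (3) becomes

$$(1-\theta_n)e_n=\frac{\alpha_ne_{n-1}}{1+e_{n-1}},\qquad\psi_n=(1-\theta_n)\frac{\psi_{n-1}+e_{n-1}}{1+e_{n-1}}.\tag{5}$$

**Lemma 2.3.** *For every schedule, $0\le\psi_n\le1$ and $e_n\to0$. If $c\in(0,1]$ and primes refer to the schedule $(\alpha_n,c\tau_n)$, then $e_n'\le e_n$ and $u_n'\ge c^2u_n$.*

**Proof.** The bounds on $\psi_n$ follow from (5). The finite number $l=\limsup e_n$ satisfies $l\le l/(1+l)$, so $l=0$.

Since $x/(1+x)$ is increasing and concave, induction gives $ce_n\le e_n'\le e_n$. Hence $\theta_n'\le\theta_n$. The function $(\psi+e)/(1+e)$ is non-decreasing in both variables for $\psi\le1$, so a second induction gives $\psi_n'\ge c\psi_n$. ∎

We also use the linear recursion $d_0=0$, $d_n=\tau_n+\alpha_nd_{n-1}$. Induction and an interchange of sums give

$$e_n\le d_n,\qquad\sum d_n=\sum\tau_nt_n.\tag{6}$$

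Fix $n_0\ge2$ and $\underline\alpha>0$ such that $\alpha_n\ge\underline\alpha$ for $n\ge n_0$. For these $n$ put

$$\pi_n=\prod_{k=n_0+1}^n\alpha_k,\qquad\Lambda_n=\sum_{k\ge n}\pi_k=\pi_nt_n,\qquad M_n=\frac{d_n}{\pi_n}.$$

Then $M_n-M_{n-1}=\tau_n/\pi_n>0$ for $n>n_0$.

## 3. Main results

We begin with the lower bound. Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by a complex number with positive real part is strongly monotone, so it defines a problem on $C=\mathbb C$ with $p=Ap=0$.

**Theorem 3.1.** *There is an absolute constant $\sigma_0>0$ with the following property. For every schedule there is $c\in(0,1]$ such that, for each $\sigma\in(0,\sigma_0]$, the iterates for*

$$H=C=\mathbb C,\qquad Ax=c(\sigma-i)x,\qquad x_0=x_1=1$$

*satisfy, for some $m>0$ and all $n$,*

$$|x_{n+1}|\ge m\exp\Big(-2\sigma S_n+\frac{c^2}{60}U_n\Big).\tag{7}$$

**Proof.** We use the classical Riccati substitution and confine the new variable to the set

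$$\Delta=\{\zeta=\xi+i\eta:\ \xi+\eta\ge\tfrac12,\quad|\zeta|^2\le2(\xi+\eta),\quad\xi\ge-\eta/1000\}.$$

This set is compact and convex, contains $1$, and has $i$ in its interior. It is invariant under $\zeta\mapsto1/\bar\zeta$, which exchanges the first two inequalities. Hence $\{1/\zeta:\zeta\in\Delta\}$ is also convex. On $\Delta$ we have $1/8\le|\zeta|^2\le8$ and $-0.003\le\xi\le3$.

For $e\ge0$ let $\Phi_e(\zeta)=(1+e)\zeta/(1+e\zeta)$. Since $1/\Phi_e(\zeta)$ is a convex combination of $1/\zeta$ and $1$, the map $\Phi_e$ sends $\Delta$ into itself. Uniformly on $\Delta$, we have $\Phi_e(\zeta)=\zeta+e(\zeta-\zeta^2)+O(e^2)$ and

$$\operatorname{Re}(\zeta-\zeta^2)+5\xi=|\zeta|^2+2\xi(3-\xi)\ge0.106.$$

Thus there is an absolute constant $e_*\in(0,1/6]$ such that

$$\operatorname{Re}\Phi_e(\zeta)\ge(1-5e)\xi+\frac e{10}\qquad(\zeta\in\Delta,\ 0\le e\le e_*).\tag{8}$$

Suppose first that $\tau_n\le e_*^2/(1+e_*)$ for all $n$, so that $e_n\le e_*$. Take $c=1$ and $\lambda=\sigma-i$. Both methods reduce to $x_{n+1}=(1-\tau_n\lambda+\tau_n^2\lambda^2)w_n$. We claim that

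$$x_{n+1}=(1+e_n\zeta_n)x_n\quad\text{with }\zeta_n\in\Delta.$$

For $n=0$ take $\zeta_0=1$. If the claim holds at $n-1$, then (5) gives $w_n=(1+a_n)x_n$, where $a_n=(1-\theta_n)e_n\Phi_{e_{n-1}}(\zeta_{n-1})$. Consequently

$$\zeta_n=(1-\theta_n)\Phi_{e_{n-1}}(\zeta_{n-1})+\theta_ns_n,\qquad s_n=(-\lambda+\tau_n\lambda^2)(1+a_n)=i-\sigma+O(e_n).\tag{9}$$

The last implied constant is absolute. If $\sigma_0$ and $e_*$ are small enough, then $s_n\in\Delta$, and the claim follows by convexity.

Put $q_n=\operatorname{Re}\zeta_n+3\sigma/2-\psi_n/60$. For large $n$ we have $\operatorname{Re}s_n\ge-3\sigma/2$. Then (5), (8) and (9) give

$$\begin{aligned}q_n&\ge(1-\theta_n)\Big[(1-5e_{n-1})q_{n-1}+e_{n-1}\Big(\frac{15\sigma}2+\frac1{10}-\frac{5\psi_{n-1}+1}{60}\Big)\Big]\\&\ge(1-\theta_n)(1-5e_{n-1})q_{n-1}.\end{aligned}$$

The negative parts therefore satisfy $q_n^-\le(1-5e_{n-1})q_{n-1}^-$, and telescoping gives $\sum e_nq_n^-<\infty$. Finally,

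$$\log|1+e_n\zeta_n|\ge e_n\operatorname{Re}\zeta_n-8e_n^2\ge\frac{u_n}{60}-\frac{3\sigma}2e_n-e_nq_n^--8e_n^2.$$

Since $8e_n\le\sigma/2$ eventually, summation proves (7) with $c=1$.

In general, choose $c\in(0,1]$ with $c\sup_n\tau_n\le e_*^2/(1+e_*)$. The operator $c\lambda$ with stepsizes $\tau_n$ produces the same iterates as $\lambda$ with stepsizes $c\tau_n$. Lemma 2.3 now gives (7). ∎

The same two sequences control the error from above on every problem.

**Theorem 3.2.** *Fix a schedule, a problem and starting points. Let $G=\|Ap\|$, and let $\rho>0$ satisfy $2\rho^2L^2+2\rho\le\gamma/2$. Then there are $K>0$, an index $N$ and numbers $R_n>0$ such that, for $n\ge N$,*

$$\|x_n-p\|^2\le R_n,\qquad R_{n+1}=\max\{(1-\gamma e_n+Ku_n)R_n,\ 2\rho G^2\}.\tag{10}$$

**Proof.** Translate so that $p=0$. Below, $n$ is large and implied constants are independent of $n$.

*Step 1: the size of a step.* Put

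$$v_n=x_{n+1}-x_n,\qquad r_n=x_{n+1}-y_n,\qquad b_n=\alpha_n\|v_{n-1}\|+\|r_{n-1}\|+\tau_n\|Aw_n\|.$$

Since $y_{n-1}\in C$, we have $\|P_Cx_n-x_n\|\le\|r_{n-1}\|$. Nonexpansiveness then gives $\|y_n-x_n\|\le b_n$. Also $\|w_n-x_n\|\le b_n$. By Lemma 2.2,

$$\|w_n-y_n\|\le2b_n,\qquad\|r_n\|\le2L\tau_nb_n,\qquad\|v_n\|\le(1+2L\tau_n)b_n.\tag{11}$$

Define

$$X_n=\|x_n\|^2,\quad B_n=\frac{b_n}{e_n},\quad Q_n=\frac{\langle v_n,x_n\rangle}{e_n},\quad E_n=(X_n+B_n^2+G^2)^{1/2},\quad\varepsilon_n=e_{n-1}+e_n.$$

From (11), $\tau_{n-1}\le e_{n-1}$ and $\alpha_n\ge\underline\alpha$ we obtain

$$b_n\le\alpha_n(1+O(e_{n-1}))b_{n-1}+\tau_n(G+L\|x_n\|+Lb_n).$$

After division by $e_n$, (5) turns this into

$$(1-L\tau_n)B_n\le(1-\theta_n)(1+O(e_{n-1}))B_{n-1}+\theta_n(G+L\|x_n\|).$$

Together with (11), this shows that $E_n=O(E_{n-1})$, and that $x_{n-1},x_n,y_n$ lie within $O(\varepsilon_nE_{n-1})$ of each other. Squaring and using convexity, we get

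$$B_n^2\le(1-\theta_n)B_{n-1}^2+2\theta_n(G^2+L^2X_n)+O(\varepsilon_nE_{n-1}^2).\tag{12}$$

*Step 2: the direction of a step.* Lemma 2.1 gives $\langle y_n-w_n+\tau_nAw_n,y_n\rangle\le0$. Since $y_n-w_n=v_n-r_n-\alpha_nv_{n-1}$, it follows from (4) and (11) that

$$\langle v_n,y_n\rangle\le\alpha_n\langle v_{n-1},y_n\rangle-\gamma\tau_n\|y_n\|^2+4L\tau_nb_n\|y_n\|.$$

Divide by $e_n$, use (5), and replace $y_n$ by $x_n$ or $x_{n-1}$ as Step 1 permits. The result is

$$Q_n\le(1-\theta_n)Q_{n-1}-\gamma\theta_nX_n+O(\varepsilon_nE_{n-1}^2).\tag{13}$$

*Step 3: two scalar inequalities.* Set $\gamma_1=\gamma-2\rho^2L^2$ and

$$Y_n=Q_n+\rho^2B_n^2+\gamma_1X_n-2\rho^2G^2,\qquad Z_n=\max\{Y_n,0\}.$$

By (12) and (13), $Y_n\le(1-\theta_n)Y_{n-1}+O(\varepsilon_nE_{n-1}^2)$. Moreover,

$$|Q_n|\le2B_n\|x_n\|\le\rho^2B_n^2/2+2X_n/\rho^2,$$

so $E_n^2=O(X_n+Z_n+G^2)$. Hence, for some $c_0>0$,

$$Z_{n+1}\le(1-\theta_{n+1})Z_n+c_0(e_n+e_{n+1})(X_n+Z_n+G^2).\tag{14}$$

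Next, $X_{n+1}=X_n+2e_nQ_n+\|v_n\|^2$ and $\|v_n\|^2\le4e_n^2B_n^2\le2\rho^2e_nB_n^2$. Therefore

$$X_{n+1}\le(1-2\gamma_1e_n)X_n+2e_nZ_n+4\rho^2G^2e_n.\tag{15}$$

*Step 4: comparison.* Put

$$c_1=2c_0\Big(1+\rho+\frac1{2\rho}\Big),\qquad D=2(1+\gamma\rho+c_1),\qquad K=\max\Big\{2D,\frac{(1+\gamma+c_1)^2}2\Big\}.$$

Take $N$ large, and then take $R_N>0$ so large that

$$X_n\le R_n,\qquad2\rho G^2\le R_n,\qquad Z_n\le(\rho+D\psi_n)R_n\tag{16}$$

holds at $n=N$. Define the later $R_n$ by the recursion in (10). We prove (16) by induction. Its middle inequality is automatic, and (15) gives

$$X_{n+1}\le\big(1-(2\gamma_1-4\rho)e_n+2Du_n\big)R_n\le R_{n+1}.$$

Write $e=e_n$, $\psi=\psi_n$ and $\theta=\theta_{n+1}$. By (5), $e+e_{n+1}\le2(1-\theta)e+\theta(2e+e_{n+1})$. Thus (14) yields

$$\frac{Z_{n+1}}{R_n}\le(1-\theta)\big[\rho+D\psi+c_1e(1+D\psi)\big]+\theta\,o(1).\tag{17}$$

On the other hand, (5) and $R_{n+1}/R_n\ge1+e(K\psi-\gamma)$ give

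$$(\rho+D\psi_{n+1})\frac{R_{n+1}}{R_n}\ge(1-\theta)\big[\rho+D\psi+eF(\psi)+O(e^2)\big]+\theta(\rho+o(1)),\tag{18}$$

where $F(\psi)=D(1-\psi)+(\rho+D\psi)(K\psi-\gamma)$. By the choice of $D$ and $K$,

$$F(\psi)-c_1(1+D\psi)\ge D\big[1-(1+\gamma+c_1)\psi+K\psi^2\big]-\gamma\rho-c_1\ge\frac D2-\gamma\rho-c_1=1.$$

The error terms in (17) and (18) do not depend on $N$ or $R_N$. So, if $N$ is large enough, the right side of (18) dominates that of (17) for all $n\ge N$. This closes the induction. ∎

Combining the two bounds gives the convergence criteria.

**Theorem 3.3.** *For every schedule the following statements hold.*

(a) *We have $\liminf\|x_n-p\|=0$ for all problems and starting points if and only if $S_n\to\infty$ and $\liminf U_n/S_n=0$.*

(b) *We have $x_n\to p$ for all problems with $Ap=0$ and all starting points if and only if*

$$S_n\to\infty\quad\text{and}\quad U_n/S_n\to0.\tag{19}$$

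(c) *If $S_n\to\infty$ and $u_n/e_n\to0$, the schedule is universal. The converse holds whenever $u_n/e_n$ has a limit.*

**Proof.** For necessity we use Theorem 3.1. If $S_n$ is bounded, then $\inf|x_n|>0$. If $S_n\to\infty$ and $\limsup U_n/S_n>0$, then $\{x_n\}$ is unbounded for small $\sigma$. If also $\liminf U_n/S_n>0$, then $|x_n|\to\infty$ for small $\sigma$. When $S_n\to\infty$ and $u_n/e_n$ has a limit, $U_n/S_n$ has the same limit. This proves all the necessity statements.

For sufficiency we use (10). Either $R_n=2\rho G^2$ infinitely often, or

$$R_{n+1}=O\big(\exp(-\gamma S_n+KU_n)\big).$$

Under the hypothesis of (a), both alternatives give $\liminf R_n\le2\rho G^2$. If $G=0$, the second alternative holds, which proves (b). Under the hypothesis of (c), eventually $R_{n+1}\le\max\{(1-\gamma e_n/2)R_n,2\rho G^2\}$, so $\limsup R_n\le2\rho G^2$. Letting $\rho\to0$ proves (a) and (c). ∎

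The next two corollaries express these conditions in terms of $t_n$.

**Corollary 3.1.** *Suppose that a schedule satisfies (19), as every universal schedule does. Then all $t_n$ are finite, $\sum\tau_nt_n=\infty$, and*

$$S_n+\sum_{k=1}^n\sqrt{\tau_k}=o\Big(\sum_{k=1}^n\frac1{t_k}\Big).\tag{20}$$

**Proof.** The divergence of $\sum\tau_nt_n$ follows from (6). For $k\ge n_0$ we have $\theta_k<1$ and $\psi_k>0$. Put $\Theta_n=-\sum_{n_0<k\le n}\log(1-\theta_k)$. Take logarithms in the second identity of (5) and sum. Since $\psi_n\le1$, we obtain

$$\sum_{k=n_0}^{n-1}\frac{e_k}{e_k+\psi_k}\le\sum_{k=n_0}^{n-1}\log\Big(1+\frac{e_k}{\psi_k}\Big)\le\Theta_n+S_n+O(1).$$

By the Cauchy–Schwarz inequality,

$$(S_n-O(1))^2\le\Big(U_n+\sum_{k\le n}e_k^2\Big)\big(\Theta_n+S_n+O(1)\big).$$

The first factor on the right is $o(S_n)$, so $S_n=o(\Theta_n)$. A second application gives

$$\sum_{k\le n}\sqrt{\tau_k}=\sum_{k\le n}\sqrt{e_k\theta_k}\le\sqrt{S_n(\Theta_n+n_0)}=o(\Theta_n).$$

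It remains to bound $\Theta_n$. By (5), $\pi_k/e_k=(1-\theta_k)(1+e_{k-1})\pi_{k-1}/e_{k-1}$. Hence

$$\pi_k=O\big(e_k\exp(S_k-\Theta_k)\big)=O\big(e_k\exp(-S_k-\Theta_k/2)\big).$$

Since $\sum e_k\exp(-S_k)\le1$, we get $\Lambda_{n+1}=O(\exp(-\Theta_n/2))$. In particular, all $t_n$ are finite. Finally, $\Lambda_{k+1}/\Lambda_k=1-1/t_k$ and $t_k\ge1+\underline\alpha$ for $k\ge n_0$. Therefore $\Theta_n=O(\sum_{k\le n}1/t_k)$. ∎

**Corollary 3.2.** *Consider a schedule with all $t_n$ finite and $\sum\tau_nt_n=\infty$. It is universal under either of the following conditions:*

(i) *$d_nt_n\to0$;*

(ii) *$\{\alpha_n\}$ is eventually non-decreasing and $\tau_nt_n^2\to0$.*

**Proof.** (i) Put $f_0=0$ and $f_n=\alpha_n(f_{n-1}+d_{n-1}^2)$. Induction gives $u_n\le f_n$ and $0\le d_n-e_n\le f_n$. Since $\tau_nt_n\le(M_n-M_{n-1})\Lambda_{n_0}$ for $n>n_0$, we have $M_n\to\infty$. With the convention $M_{n_0-1}=0$,

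$$\frac{f_n}{\pi_n}-f_{n_0}=\sum_{k=n_0}^{n-1}\pi_kM_k^2\le\sum_{j=n_0}^{n-1}(M_j^2-M_{j-1}^2)\Lambda_j\le2\sum_{j=n_0}^{n-1}(M_j-M_{j-1})d_jt_j=o(M_n).$$

Thus $f_n=o(d_n)$, so $e_n/d_n\to1$ and $u_n/e_n\to0$. By (6), $S_n\to\infty$, and Theorem 3.3(c) applies.

(ii) The sequence $\{t_n\}$ is eventually non-decreasing. Hence $\tau_nt_n=o(1/t_{n-1})$, which forces $\sum1/t_n=\infty$. From $t_{n-1}=1+\alpha_nt_n$ we get

$$d_nt_n=\Big(1-\frac1{t_{n-1}}\Big)d_{n-1}t_{n-1}+o\Big(\frac1{t_{n-1}}\Big).$$

It follows that $d_nt_n\to0$. ∎

Condition (i) reads $M_n\Lambda_n\to0$. It was suggested by the Kac–Krein criterion [14] for a string to have discrete spectrum, although no spectral theory is used here.

We can now answer the first question of the introduction.

**Theorem 3.4.** *Let $\{\alpha_n\}\subset[0,1]$ be non-decreasing and not identically zero. There are non-increasing stepsizes satisfying (1) for which the schedule is universal if and only if*

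$$\sum_{n=1}^\infty\frac1{t_n^2}=\infty,\tag{21}$$

*where $1/\infty=0$. If (21) fails, every such stepsize sequence produces unbounded iterates on some strongly monotone linear problem in $\mathbb R^2$.*

**Proof.** The sequence $\{t_n\}$ is non-decreasing. If (21) holds, all $t_n$ are finite, and we take

$$\tau_n=t_n^{-2}\Big/\sum_{k\le n}t_k^{-2}.$$

These stepsizes are non-increasing, and $\tau_nt_n^2\to0$. They are non-summable by the Abel–Dini theorem. Corollary 3.2(ii) applies.

Conversely, suppose that non-increasing stepsizes satisfy (1) and (19). By (20), the partial sums of $\sqrt{\tau_k}-1/t_k$ are bounded above by some $M>0$. Summation by parts against the non-increasing weights $\sqrt{\tau_k}$ gives

$$\sum_{k\le n}\tau_k\le\sum_{k\le n}\frac{\sqrt{\tau_k}}{t_k}+M\sqrt{\tau_1}\le\frac12\sum_{k\le n}\tau_k+\frac12\sum_{k\le n}\frac1{t_k^2}+M\sqrt{\tau_1}.$$

This implies (21). So if (21) fails, then (19) fails. Since $S_n\ge\sum_{k\le n}\tau_k\to\infty$, we must have $\limsup U_n/S_n>0$, and Theorem 3.1 gives unbounded iterates. ∎

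As for the second question, inertia can compensate for any decay of the stepsizes that is slower than geometric.

**Theorem 3.5.** *Let $\tau_n>0$ and $\tau_n\to0$. There is a non-decreasing sequence $\{\alpha_n\}$ for which $(\alpha_n,\tau_n)$ is a universal schedule if and only if*

$$\limsup_{n\to\infty}\tau_n^{1/n}=1.\tag{22}$$

*In that case one can take $\alpha_n\in[1/2,1)$.*

**Proof.** Suppose that such a schedule exists. By Corollary 3.1, $\Lambda_{n_0}<\infty$ and $\sum\tau_nt_n=\infty$. If $\lim\alpha_n<1$, then $\{t_n\}$ is bounded. If $\lim\alpha_n=1$, then $t_n\le\Lambda_{n_0}/\pi_n$ and $\pi_n^{1/n}\to1$. In both cases $t_n^{1/n}\to1$, and the root test gives (22).

Now assume (22). Start with $\alpha_n\equiv1/2$, $\ell_0=2$ and $N_0=n_0=2$. Before stage $j\ge1$, the current sequence equals $1-1/\ell_{j-1}$ for $n>N_{j-1}$. For this sequence $d_n\to0$. Also $M_n\to\infty$, because $M_n$ is increasing and $\tau_n/\pi_n$ is unbounded by (22). Choose $N_j>N_{j-1}$ so large that

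$$\ell_{j-1}\sup_{n\ge N_j}d_n<\frac1j,\qquad M_{N_j}\ge2M_{N_{j-1}}.$$

For $n>N_j$, replace $\alpha_n$ by $1-1/\ell$, where $\ell\ge\ell_{j-1}$. Since the stepsizes are bounded, $\ell\sup_{n\ge N_j}d_n$ is a continuous function of $\ell$. It is at least $\ell d_{N_j}$, so it tends to infinity. We may therefore choose $\ell=\ell_j>\ell_{j-1}$ with

$$\ell_j\sup_{n\ge N_j}d_n=\frac1j.\tag{23}$$

For the modified sequence, $\sum_{k\ge n}d_k\ge\ell_jd_n$ whenever $n\ge N_j$. Hence $\sum_{k\ge N_j}d_k\ge1/j$. At the next stage we also require $N_{j+1}$ to be so large that

$$\sum_{N_j\le k<N_{j+1}}d_k\ge\frac1{2j}.$$

Later stages do not change $d_k$ for $k\le N_{j+1}$.

The final sequence $\{\alpha_n\}$ is non-decreasing, lies in $[1/2,1)$, and has $\sum d_n=\infty$. For $N_j\le n<N_{j+1}$ with $j\ge1$, we have $\Lambda_n\le\pi_n\ell_j+\sum_{i>j}\pi_{N_i}\ell_i$. By (23),

$$d_nt_n=M_n\Lambda_n\le d_n\ell_j+\sum_{i>j}\frac{M_n}{M_{N_i}}d_{N_i}\ell_i\le\frac1j+\sum_{i>j}\frac{2^{j+1-i}}i\le\frac3j.$$

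The schedule is universal by (6) and Corollary 3.2(i). ∎

## 4. Illustrations

**Example 1 (power laws).** Let $a,b,\beta>0$, and let $\tau_n=n^{-a}$ and $\alpha_n=1-\beta n^{-b}$ for large $n$. *This schedule is universal if and only if*

$$2b<a\le1+b.$$

Indeed, $t_n\ge n^b/\beta$ for large $n$, so (20) forces $a>2b$. If $b<1$, then $\bar t_n=2n^b/\beta$ eventually satisfies $1+\alpha_{n+1}\bar t_{n+1}\le\bar t_n$. Hence $t_n\le\bar t_n$, and Corollaries 3.1 and 3.2 give the claim. If $b\ge1$, finiteness of $t_n$ forces $b=1$ and $\beta>1$, in which case $t_n\asymp n$. Then $a>2$ contradicts $\sum\tau_nt_n=\infty$.

The experiments in [2] include $\tau_n=1/((n+1)\log^s(n+1))$ with $s=5,10$ and $\alpha_n=0.1$. These schedules are not universal, since $\sum\tau_nt_n<\infty$. By Corollary 3.2(ii), the same stepsizes become universal with $\alpha_n=1-n^{-1/2}$.

**Example 2 (Nesterov-type inertia).** *If $\alpha_n\ge1-\beta/n$ for some $\beta$ and all large $n$, then no stepsizes satisfying (1), monotone or not, give a universal schedule.*

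For large $n$, all products $\alpha_{j+1}\cdots\alpha_k$ with $n\le j\le k\le2n$ exceed a fixed $c>0$. Thus $t_n\ge cn$, and for a universal schedule the left side of (20) is $o(\log n)$. Iterating $1/e_{k+1}\le(1+1/e_k)/\alpha_{k+1}$ gives $e_k\ge c/(\tau_n^{-1}+k-n)$ for $n\le k\le2n$. Hence $c\log(1+n\tau_n)\le S_{2n}=o(\log n)$, so $\tau_n\le n^{-1/2}$ eventually. It follows that

$$\sum_{2^j\le k<2^{j+1}}\tau_k\le2^{-j/4}\sum_{k<2^{j+1}}\sqrt{\tau_k}=O(j2^{-j/4}),$$

which contradicts (1).

**Example 3 (the restriction $Ap=0$ in Theorem 3.3(b) is needed).** *There is a schedule satisfying (19) for which the method fails to converge on a strongly monotone affine problem over a planar cone.*

Let $C\subset\mathbb R^2$ be the cone generated by unit vectors $a_1,a_2$ with $\langle a_1,a_2\rangle=-1/2$, and set $a_{j+2}=a_j$. Let $Ax=x+2(a_1+a_2)$, so that $p=0$. Put $\rho_j=1$ if $j$ is a power of two, and $\rho_j=j^{-1/2}$ otherwise. We shall move the iterates alternately to distance about $\rho_j$ along the edges $a_j$.

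Call $(x_{n-1},x_n,e_{n-1},u_{n-1})$ the *state*, and let

$$\Omega_j=\{(ra_j,ra_j,0,0):\rho_j<r<2\rho_j\}.$$

We temporarily allow $\tau_n=0$, which gives $x_{n+1}=P_Cw_n$. By Lemma 2.2, one step is jointly continuous in the state and the stepsize at stepsize zero.

A *block* consists of one step with $(\alpha_n,\tau_n)=(1,\tau)$, then $m$ steps with $(1,0)$, and then infinitely many steps with $(1/2,0)$. It is *$j$-good* for a state if:

- $0<\tau<1/j$;
- the resulting states converge to a point of $\Omega_{j+1}$;
- it adds more than $\rho_j/3$ to $S$ and less than $9(\rho_j+\rho_{j+1})^2$ to $U$.

We claim that every point of $\Omega_j$ has an open neighborhood on which some block is $j$-good.

Start at $(ra_j,ra_j,0,0)$ with $\tau$ small. For both methods the first step leads to $(r-v)a_j$, where $v=\tau(1-\tau)(1+r)$. The iterates then move along this edge with speed $v$ until $w_n=-sa_j$ for some $s\in(0,v]$. The next two iterates are $\frac s2a_{j+1}$ and $\frac{s+v}2a_{j+1}$, so the motion continues along the other edge with speed $v/2$. Choose $m$ so that the limit is within $v$ of $\frac32\rho_{j+1}a_{j+1}$. Then

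$$m\tau=b+O(\tau),\qquad b=\frac{r+3\rho_{j+1}}{1+r}\in\Big(\frac{\rho_j}2,\ 3(\rho_j+\rho_{j+1})\Big).$$

After $k$ of the middle steps, $e=\tau/(1+k\tau)$ and $u=k\tau^2/(1+k\tau)^2$. The final steps contribute $O(\tau)$ to both sums. The block therefore adds $\log(1+b)+O(\tau)$ to $S$ and at most $b^2/2+O(\tau)$ to $U$. So it is $j$-good for small $\tau$.

Fix this block and perturb the initial state. The first step is continuous there; for ISEGM this holds because the normal vector of $T_n$ is nonzero. The point $-sa_j$ lies strictly on the far side of the line $\mathbb Ra_{j+1}$ from $C$, so the perturbed $w_n$ still projects onto the new edge. Since $x_n\in C$, the point $w_{n+1}=2x_{n+1}-x_n$ lies on or beyond that line, and it too projects onto the new edge. All later iterates move outwards along this edge. The limit and the two sums depend continuously on the initial state, which proves the claim.

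Now start from $x_0=x_1=\frac32a_1$. At stage $j$, take a $j$-good block for the current state. Truncate it so late that the bounds on the increments still hold, the last iterate has norm greater than $\rho_{j+1}$, and the state lies in a neighborhood given by the claim for $j+1$. By continuity, these properties survive when the finitely many zero stepsizes are replaced by sufficiently small positive ones, below $1/j$.

Concatenating the stages gives a schedule with $\alpha_n\in\{1/2,1\}$. During stage $j$, the sum $S_n$ is at least of order $\sqrt j$, while $U_n=O(\log j)$. Hence (19) holds. However, $\limsup\|x_n-p\|\ge1$.

## 5. Conclusions

For the two methods of [2], with non-decreasing inertia and vanishing stepsizes, we have determined how far each parameter sequence can be pushed. With non-increasing, non-summable stepsizes, the inertia can tend to one, and its exact limit is (21). With a suitable inertia, the stepsizes can be summable, and their exact limit is (22). In both cases planar linear problems supply the obstruction.

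For general schedules, our criteria are exact for subsequential convergence on all problems and for convergence on problems with $Ap=0$. They are also exact for convergence on all problems whenever $u_n/e_n$ has a limit. We have not characterized universality when (19) holds but $u_n/e_n$ has no limit. Example 3 shows that constraints create an additional obstruction in that case.
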